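# Ensemble Pessimism in Continuous Control Needs Exactly $d_A+2$ Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy actor-critic methods guard against overestimation by subtracting the disagreement of a few critics from their mean. The number of critics and the size of the penalty are usually left to tuning. We determine both for independently initialized wide ReLU critics, trained on the same offline data against one shared target. With $d_A$-dimensional actions and a greedy actor, ensemble pessimism is consistent under single-policy coverage if and only if there are $N\ge d_A+2$ critics, whatever the state dimension. With fewer, one fixed problem defeats every pessimistic aggregation rule, static or learned. We also find the exact trade-off between ensemble size, penalty coefficient $\kappa$, and a cap $K$ on the actor's density. When transition densities are bounded, worst-case overestimation and suboptimality are, up to logarithms,

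$$\min\Big\{1,\ \kappa^{-1/2}\min\{K,\kappa^{d_A}\}^{\frac{1}{2(N-1)}}\Big\}.$$

The main tool is a bound, valid for every dataset, on the probability that all critics nearly agree at some unsupported action.

## 1 Introduction

In continuous control, an actor is trained to maximize a learned critic, and so it seeks out the critic's errors. The usual defence is to train several critics and distrust the actions on which they disagree. Clipped double Q-learning uses two critics (Fujimoto et al., 2018), REDQ uses ten (Chen et al., 2021), and offline methods use up to hundreds (An et al., 2021).

Adaptive Ensemble Aggregation (AEA; Werge et al., 2025) writes the aggregate as the ensemble mean plus a learned multiple of the mean pairwise difference. Its authors ask whether one operator can remove bootstrapping bias without task-specific tuning. Their error bounds concern state-action pairs chosen independently of the ensemble's errors, and they require $N\to\infty$. An actor, however, searches a continuum of actions after a small ensemble has been drawn. It may find an action on which the critics agree by accident, and there the penalty is zero for every coefficient. This raises three questions:

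- Can a fixed number of critics protect against an actor that searches a continuum, and what is the least such number?
- How much overestimation remains at a given level of pessimism?
- How far can a stochastic actor substitute for additional critics?

We answer them for offline learning in the neural tangent kernel (NTK) regime, the regime in which AEA was analyzed. The least number is $d_A+2$ (Theorem 4.4). The other two questions are answered by the formula in the abstract, with matching upper and lower bounds (Theorems 4.2 and 4.3). The positive results use no resampling, injected reward noise or covariance estimate, and one schedule for $\kappa$ serves every task.

A dimension count suggests the threshold: agreement imposes $N-1$ equations on $d_A$ unknowns. The difficulty is to exclude *near* agreement. The trained critics have a kink at every data point, and the data may concentrate on arbitrary sets.

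## 2 Continuous Control with Critic Ensembles

Consider a Markov decision process with horizon $H$, states $\mathcal S=[0,1]^{d_S}$ and actions $\mathcal A=[0,1]^{d_A}$, where $d_S,d_A\ge1$. Write

$$m=d_A,\qquad d=d_S+d_A,\qquad x=(s,a)\in\mathcal X=[0,1]^d.$$

At step $t$, rewards lie in $[0,1]$ with mean $r_t(x)$, and the transition kernel is $P_t$. The value of a policy $\pi$ is $V_t^\pi$.

For each step the learner receives $T\ge3$ i.i.d. transitions, with inputs drawn from an arbitrary law $\nu_t$. The $H$ datasets are independent. A policy is *covered with constant* $C_\pi$ if its state-action law at each step $t$ is at most $C_\pi\nu_t$.

A critic is an infinitely wide, fully connected ReLU network of any fixed depth, with input $\iota(x)=(x,1)/\sqrt{1+|x|^2}$. At initialization it is a centered Gaussian process $g$ with the network covariance $k_0$. Training adds a function from the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of the NTK $k$ (Jacot et al., 2018; Lee et al., 2019). We normalize $k(x,x)=k_0(x,x)=1$, and write $k_x=k(x,\cdot)$ and $\|\cdot\|$ for the norm of $\mathcal H$.

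**Assumption 2.1.**

1. For all $t$ and all measurable $V:\mathcal S\to[0,H]$, we have $\|r_t+P_tV\|\le B$.
2. The initial law and all transition laws have Lebesgue densities at most $B$.

Part 1 is the usual closure condition for kernel value iteration (Jin et al., 2021). Part 2 is needed only for the exact exponent. Both hold when the rewards and the initial and transition densities are smooth.

Constants $c,C>0$ depend only on $d,N,H,B$ and the depth. We set $L=\log T$ and $h=T^{-1/(d+1)}$. The notation $X\lesssim Y$ means $X\le CL^CY$.

## 3 The Pessimistic Ensemble Aggregation Algorithm

Start from $\widehat V_{H+1}=0$ and proceed through $t=H,\dots,1$. We omit $t$ when it is fixed.

**The critics.** Draw $N\ge2$ independent initializations $g_i$. All critics use the same inputs $x_j$ and targets $y_j$, where $y_j$ is the observed reward plus $\widehat V_{t+1}$ at the observed next state. They minimize the squared error with weight decay towards initialization:

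$$Q_i=g_i+\arg\min_{f\in\mathcal H}\Big\{\sum_{j=1}^T\big(g_i(x_j)+f(x_j)-y_j\big)^2+\lambda\|f\|^2\Big\}.$$

We take $\lambda=1$, except in Theorem 4.4(b).

**The estimator.** We use the AEA aggregate, with the sign chosen so that positive $\kappa$ is pessimistic:

$$\widetilde Q=\mu-\kappa\delta,\qquad \mu=\frac1N\sum_iQ_i,\qquad \delta=\binom N2^{-1}\sum_{i<i'}|Q_i-Q_{i'}|.$$

For $\kappa=1/2$ this is the minimum of two critics, averaged over all pairs.

**The actor.** A policy is *admissible* if its action densities are at most $K\in[1,\infty]$. For $K=\infty$ there is no restriction. The actor $\widehat\pi_t(\cdot|s)$ is a measurable choice of admissible law maximizing the mean of $\widetilde Q_t(s,\cdot)$. The value $\widehat V_t(s)$ is this maximum, clipped to $[0,H]$.

**Performance.** With expectations over data, initialization and initial state, define

$$\mathrm{Over}=\mathbb E\big(\widehat V_1-V_1^{\widehat\pi}\big)_+,\qquad \mathrm{Gap}(\pi)=\mathbb E\big(V_1^\pi-V_1^{\widehat\pi}\big).$$

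## 4 Theoretical Analysis

Let $w(x)=(k_{XX}+\lambda I)^{-1}k_{Xx}$ be the ridge weights, and let $Rf=f-\sum_jw_jf(x_j)$ be the ridge residual of a function $f$. Then

$$Q_i(x)=\sum_jw_j(x)y_j+(Rg_i)(x).$$

Put $q=N-1$. Let $D(x)\in\mathbb R^q$ be the coordinates of $(Q_i(x)-\mu(x))_i$ in an orthonormal basis of $\mathbf 1^\perp$. Given the inputs, the components of $D$ are independent copies of $Rg$, and they are independent of $\mu$. Since $\delta$ is a norm on $\mathbf 1^\perp$, we have $c|D|\le\delta\le C|D|$. Define

$$v(x)^2=\operatorname{Var}\,(Rg)(x),\qquad \sigma(x)^2=(Rk_x)(x).$$

The posterior width $\sigma$ controls the error of $\mu$, whereas the ensemble sees only $v$. The first result relates the two and bounds the chance of accidental agreement.

**Theorem 4.1.** Fix arbitrary inputs $x_1,\dots,x_T$. Then $c\sigma^3\le v\le C\sigma$ on $\mathcal X$.

Let $T^{-1}\le\tau\le\rho^{3/2}\le1$, and let $\mathfrak p(s)$ be the probability that some action satisfies $\sigma(s,a)^2\ge\rho$ and $|D(s,a)|\le\tau$. Then

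$$\int_{\mathcal S}\mathfrak p(s)\,ds\ \lesssim\ \Big(\frac{\sqrt\rho}{\tau}\Big)^m\Big(\frac{\tau}{\rho^{3/2}}\Big)^q+T^{-2}.$$

The same bound multiplied by $\rho^{-m}$ holds for $\sup_s\mathfrak p(s)$.

An error of size $\sqrt\rho$ escapes the penalty when $|D|$ is below $\tau\approx\sqrt\rho/\kappa$. The first factor is then $\kappa^m$. Thus a greedy actor has effectively $\kappa^{d_A}$ attempts to find an agreement, however many data points there are. Define

$$\rho_*=\min\Big\{1,\ \frac{\min\{K,\kappa^{d_A}\}^{1/(N-1)}}{\kappa}\Big\}.$$

**Theorem 4.2.** Let Assumption 2.1 hold, and let $1\le\kappa\le T^{1/(d+1)}$. For every $N\ge2$, every $K$, and every admissible covered policy $\pi$,

$$\mathrm{Over}\lesssim\sqrt{\rho_*},\qquad \mathrm{Gap}(\pi)\lesssim\sqrt{\rho_*}+\sqrt{C_\pi h}\le2\sqrt{C_\pi\rho_*}.$$

The choice $\kappa=T^{1/(d+1)}$ requires no knowledge of $B$, the noise or the coverage. For a greedy actor and $N\ge d_A+2$, it gives the rate

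$$T^{-\frac{1}{2d+2}\left(1-\frac{d_A}{N-1}\right)}.$$

As $N$ grows, the exponent tends to $1/(2d+2)$, which is what the same analysis gives for a penalty computed from the exact width $\sigma$. The dependence on $N$, $\kappa$ and $K$ in the exponent cannot be improved.

**Theorem 4.3.** Fix $\alpha\in(0,1/(d+1))$ and $N\ge2$. Let $T$ be sufficiently large, $1\le\kappa\le T^\alpha$ and $K\in[4,\infty]$. There is a one-step problem satisfying Assumption 2.1, with $B$ depending only on $d$ and the depth, that has an admissible optimal policy $\pi$ with $C_\pi\le2$ and

$$\mathrm{Over}\gtrsim\sqrt{\rho_*},\qquad \mathrm{Gap}(\pi)\gtrsim\sqrt{\rho_*}.$$

This remains true for any continuous aggregate between $\mu-\kappa\delta$ and $\mu$.

One might hope to rescue a small ensemble with higher moments, nonlinear penalties or learned coefficients. Call $\Phi(Q_1,\dots,Q_N)$ a *consensus rule* if $\Phi\le\max_iQ_i$, with equality when all critics agree. The rule may depend arbitrarily on the data, initialization, state and action. Examples are minima, quantiles, random-subset minima, and AEA with any pessimistic coefficient, however it is learned.

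**Theorem 4.4.** Let the actor be greedy, that is, $K=\infty$.

**(a)** Suppose $N\ge d_A+2$ and $\kappa=T^{1/(d+1)}$. Under part 1 of Assumption 2.1 alone, $\mathrm{Over}\le CT^{-c}$, and $\mathrm{Gap}(\pi)\le C\sqrt{C_\pi}\,T^{-c}$ for every covered $\pi$.

**(b)** Suppose $2\le N\le d_A+1$. There is a fixed one-step problem satisfying Assumption 2.1, with noiseless rewards and a behavior policy that covers an optimal policy with constant $4$, for which the following holds. For all $T\ge C$ and $0<\lambda\le cT$, with probability at least $c$, every consensus rule fails on a set of initial states of probability $1/2$. At these states it overestimates the optimal value by at least $5/8$, and each of its greedy actions loses $1/4$.

In particular, with a greedy actor, two critics are insufficient for every continuous action dimension. By Theorem 4.2, they suffice when the actor and its comparator have bounded densities, at a price of $\sqrt K$. With $N$ critics the price falls to $K^{1/(2N-2)}$.

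**The theory-to-practice gap.** We assume infinite width, exact optimization, and data collected independently of the initialization. Our actor ranges over all admissible laws, so it can exploit agreements that a Gaussian policy trained by gradient steps might miss. The results are worst-case statements and do not predict benchmark rankings.

## 5 Related Work

**Ensemble aggregation.** The estimator is that of Werge et al. (2025), with one coefficient for both actor and target. An et al. (2021) observe that aligned action gradients weaken the penalty near the data, and they diversify these gradients. Beeson and Montana (2023) trade ensemble size against a policy constraint empirically. Neither identifies a consistency threshold.

**Wide ensembles.** Ghasemipour et al. (2022) use the NTK to show that shared pessimistic targets can become optimistic when evaluating a fixed policy. He et al. (2020) show that ordinary ensemble variance differs from posterior variance, and Zanger et al. (2026) relate both to random network distillation. The decomposition of $Q_i$ above is standard in this literature. Theorem 4.1 adds the comparison $v\ge c\sigma^3$ and control over all actions at finite $N$.

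**Provable pessimism.** Our value decomposition follows Jin et al. (2021), whose penalty is an explicit confidence width. Nguyen-Tang and Arora (2023) replace that width by an ensemble trained on perturbed rewards, of size logarithmic in the number of state-action pairs. We know of no earlier guarantee for a fixed number of initialization-only pessimistic critics with continuous actions. For the different task of exploration, linear ensemble sampling needs a size proportional to the feature dimension (Janz et al., 2026).

**Techniques.** The qualitative dimension count is Bulinskaya's lemma (see Azaïs and Wschebor, 2009). Covering and second-moment arguments are classical for hitting probabilities. Separating nearby sources from a polynomial far field is the idea behind fast multipole methods (Greengard and Rokhlin, 1987).

## 6 Impact and Limitations

The number of critics needed for pessimism is set by the dimension of the space that the actor searches. Above the threshold, random initialization provides enough diversity for consistent learning. Below it, adapting the aggregation rule cannot help a greedy actor, but keeping the actor diffuse does.

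Our exponents are sharp for this method in the stated range of $\kappa$. We do not claim minimax optimality among all offline algorithms, and we do not track the dependence of constants on $d$ and $N$. Deterministic dynamics generally violate Assumption 2.1. There an actor can also steer the state towards an agreement, and the threshold remains open, as it does under feature learning.

# Appendix

## A Prior Results

**Theorem A.1** (Bietti and Bach, 2021, Theorem 1 and Corollaries 2–3). On the sphere $\mathbb S^d$, the eigenvalues of $k$ and $k_0$ at harmonic degree $n$ are at most $C(1+n)^{-(d+1)}$ and $C(1+n)^{-(d+3)}$, respectively. For even $n$, matching lower bounds hold.

The cited bounds are asymptotic. They extend to small even $n$ because both kernels are power series in the inner product with nonnegative coefficients and positive even coefficients.

Let $\mathcal G$ be the RKHS of $k_0$ on $\mathcal X$, and let $W^\beta$ denote the $L^2$ Sobolev space. A Sobolev function on $\iota(\mathcal X)$ extends to one supported in the upper hemisphere, and then to an even function. Hence $\mathcal H=W^{(d+1)/2}(\mathcal X)$ and $\mathcal G=W^{(d+3)/2}(\mathcal X)$, with equivalent norms. We use three standard consequences (Edmunds and Triebel, 1996).

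- **(S1)** $\mathcal G$ embeds continuously in $C^{1,1/2}(\mathcal X)$.
- **(S2)** For a fixed smooth, compactly supported $\chi$ and $\ell\le1$, the function $\chi((\cdot-x)/\ell)$ has $\mathcal H$-norm at most $C\ell^{-1/2}$ and $\mathcal G$-norm at most $C\ell^{-3/2}$.
- **(S3)** $\mathcal G$ has an orthonormal basis $(\psi_i)$ that is orthogonal in $\mathcal H$ and satisfies $\|\psi_i\|\le Ci^{-1/d}$.

**Theorem A.2** (Arcangéli et al., 2007, Theorem 4.1). Let $\Omega\subset\mathbb R^d$ be a fixed box and $\beta>d/2$. If $\ell$ is small and $Y\subset\Omega$ is a finite $\ell$-net, then

$$\int_\Omega f^2\le C\Big(\ell^{2\beta}\|f\|_{W^\beta(\Omega)}^2+\ell^d\sum_{y\in Y}f(y)^2\Big).$$

**Theorem A.3** (Matoušek, 2002, Theorem 6.2.1). A family of $n\ge m$ polynomials of degree at most $e$ on $\mathbb R^m$ has at most $(50en/m)^m$ sign patterns in $\{-,0,+\}^n$.

**Theorem A.4** (chaining). Let $Z$ be a centered continuous process on a subset of a unit cube of fixed dimension. Suppose its increments have sub-Gaussian norm $\|Z(x)-Z(x')\|_{\psi_2}\le C|x-x'|^{1/2}$. With probability at least $1-T^{-2}$,

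$$|Z(x)|\le C\sqrt L\,\big(\|Z(x)\|_{\psi_2}+T^{-1}\big)\quad\text{for all }x.$$

If $\|Z(x)\|_{\psi_2}\le\epsilon\le1/2$ everywhere, then $\mathbb E\sup|Z|\le C\epsilon\sqrt{\log(1/\epsilon)}$.

Both statements are forms of Dudley's inequality (Vershynin, 2018, Section 8.1), the first after a union bound over a $T^{-2}$-net.

**Theorem A.5** (van der Vaart and van Zanten, 2008, Lemma 5.2). For a centered Gaussian element $G$, a symmetric measurable set $\mathcal E$, and $\psi$ in its RKHS,

$$\mathbb P(G\in\psi+\mathcal E)\ge e^{-\|\psi\|_{\rm RKHS}^2/2}\,\mathbb P(G\in\mathcal E).$$

**Theorem A.6** (Poincaré–Miranda). Let $f$ be a continuous map from a $q$-dimensional box to $\mathbb R^q$. If each $f_i$ is negative on the lower $i$th face and positive on the upper $i$th face, then $f$ has a zero.

## B New Results

### B.1 Preliminary lemmas

**Lemma B.1.** The kernel $k$ is Lipschitz. There is $\eta\in(0,1]$ with the following property. If $z\in\mathcal X$ and a cube $U\subset\mathcal X$ satisfy $\operatorname{diam}U\le\eta\operatorname{dist}(z,U)$, then for every $n$, the function $k_z$ is within $C2^{-n}$ on $U$ of a polynomial of degree at most $n$.

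*Proof.* The angle between two lifted inputs lies in $[0,\pi/2]$. A ReLU layer maps an angle $\theta$ to $\theta'\le\theta$, where

$$\cos\theta'=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}=1-2\theta^2\varphi(\theta).$$

Here $\varphi$ is entire and positive on $[0,\pi/2]$. So $\theta'=2\arcsin(\theta\sqrt{\varphi(\theta)})$ is analytic on this closed interval. The NTK is a polynomial in the layer angles and their cosines. Therefore $k(x,z)=\Psi(|\iota(x)-\iota(z)|)$, with $\Psi$ holomorphic near $[0,\sqrt2]$. In particular, $k$ is Lipschitz.

The map $\iota$ is holomorphic near $\mathcal X$ and bi-Lipschitz on $\mathcal X$. Put $S(y)=\sum_i(\iota_i(y)-\iota_i(z))^2$. For complex $y$ with $|y-x|\le2\eta|x-z|$, we have $|S(y)-S(x)|\le C\eta S(x)$. For small $\eta$, the function $\Psi(\sqrt{S(y)})$ is thus holomorphic and uniformly bounded on this ball. Expand it at a point $x\in U$ and apply Cauchy's estimates along complex lines. $\square$

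On $\mathcal H$, we have $R=\lambda(\lambda I+\sum_jk_{x_j}\otimes k_{x_j})^{-1}$. Put $\|f\|_*^2=\|f\|^2+\lambda^{-1}\sum_jf(x_j)^2$. The usual ridge identities give

$$\|Rf\|_*\le\|f\|,\qquad \sigma(x)^2=\sup_{\|f\|_*\le1}f(x)^2=\|Rk_x\|^2+\lambda|w(x)|^2.\tag{1}$$

In particular, $|Rf|\le\|f\|\sigma$ and $\sigma\le1$. For $\lambda=1$, also $\sigma^2\ge1/(T+1)$.

Choose $C_0\ge1$ with $\|k_x-k_z\|\le C_0|x-z|^{1/2}$. Suppose $n\ge1$ inputs lie within distance $\ell$ of $x$. Every $f$ with $\|f\|_*\le1$ has $|f|\le\sqrt{\lambda/n}$ at one of them, so

$$\sigma(x)\le\sqrt{\lambda/n}+C_0\sqrt\ell.\tag{2}$$

Regard $u(x)=(Rg)(x)$ as a vector in the $L^2$ space of the initialization, with norm $\|\cdot\|_2$. For finite linear combinations,

$$\Big\|\sum_lc_lu(z_l)\Big\|_2=\sup_{\|\psi\|_{\mathcal G}\le1}\sum_lc_l(R\psi)(z_l).\tag{3}$$

Since $\mathcal G$ embeds in $\mathcal H$, it follows that, for every $\lambda$,

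$$v\le C\sigma,\qquad \|u(x)-u(z)\|_2\le C|x-z|^{1/2}.\tag{4}$$

From now on $\lambda=1$, until the proof of Theorem 4.4(b).

**Lemma B.2.** Let a measure $\omega$ satisfy $\int f^2d\omega\le A\|f\|_*^2$ for all $f\in\mathcal H$. For every integer $n\ge1$,

$$\int v^2d\omega\le CAn^{1-2/d}\log(en)+Cn^{-2/d}\int\sigma^2d\omega.$$

Counting measure on any subfamily of the inputs satisfies the hypothesis with $A=1$.

*Proof.* With the basis in (S3), $v^2=\sum_i(R\psi_i)^2$. By (1), the integral of the $i$th term is at most $CAi^{-2/d}$. Sum this over $i\le n$, using $d\ge2$. By Bessel's inequality, the remaining terms sum at $x$ to at most $Cn^{-2/d}\|Rk_x\|^2\le Cn^{-2/d}\sigma(x)^2$. $\square$

**Lemma B.3.** For i.i.d. inputs from any law $\nu$,

$$\mathbb E\int\sigma^2d\nu\le Ch,\qquad \mathbb E\int v^2d\nu\le CLh^3.$$

*Proof.* Add one independent input to the sample. Partition $\mathcal X$ into cubes of side comparable to $h$ and apply (2) in each. For the enlarged sample this gives

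$$\sum_j\sigma(x_j)^2\le C(h^{-d}+Th)\le Ch^{-d}.$$

Lemma B.2 with $n=\lceil h^{-d}\rceil$ then gives $\sum_jv(x_j)^2\le CLh^{2-d}$.

By the Sherman–Morrison formula, adding an input $x$ divides $Rk_x$ by $1+\sigma(x)^2\le2$. It therefore changes $\sigma(x)^2$ and $v(x)$ by at most a factor of two. Exchangeability and $T=h^{-(d+1)}$ finish the proof. $\square$

**Lemma B.4.** Let $F_t=r_t+P_t\widehat V_{t+1}$. Under part 1 of Assumption 2.1, with probability at least $1-HT^{-2}$,

$$|\mu_t-F_t|\le b\,\sigma_t\quad\text{on }\mathcal X\text{ for all }t,\qquad b=C\sqrt L\ge1.$$

*Proof.* Condition on $\widehat V_{t+1}$ and the inputs at step $t$. The errors $\xi_j=y_j-F(x_j)$ are independent, centered and bounded. With $\bar g=N^{-1}\sum_ig_i$,

$$\mu-F=-RF+\sum_jw_j\xi_j+R\bar g.\tag{5}$$

The first term is at most $B\sigma$ in absolute value. Since $w_j(x)=(Rk_x)(x_j)$, (1) gives $|w(x)|\le\sigma(x)$ and $|w(x)-w(z)|\le C_0|x-z|^{1/2}$. Apply Theorem A.4 to the last two terms, using (4) and $\sigma\ge T^{-1}$. $\square$

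### B.2 Proof of Theorem 4.1

**The comparison of $v$ and $\sigma$.** The upper bound is (4). For the lower bound, let $\psi$ be the spherical harmonic expansion of $k_x$ truncated at degree $1/\ell$. Harmonics of degree $n$ form a space of dimension $O((1+n)^{d-1})$. Theorem A.1 therefore gives

$$\|k_x-\psi\|^2\le C\sum_{n>1/\ell}n^{-2}\le C\ell,\qquad \|\psi\|_{\mathcal G}^2\le C\sum_{n\le1/\ell}1\le C/\ell.$$

Thus $(R\psi)(x)=\langle Rk_x,\psi\rangle\ge\sigma(x)^2-C\sigma(x)\sqrt\ell$. Take $\ell=c\sigma(x)^2$ and apply (3) to obtain $v(x)\ge c\sigma(x)^3$.

**Step 1: nearby data have little total influence.** Put $\ell=\rho/(4C_0^2)$. Partition $\mathcal X$ into congruent cubes of side comparable to $\rho$ and diameter at most $\eta\ell/2$. Call a cube $U$ *active* if it contains a point $x_U$ with $\sigma(x_U)^2\ge\rho$. For active $U$, set

$$J_U=\{j:|x_j-x_U|\le\ell\},\qquad E_U=\sum_{j\in J_U}v(x_j)^2.$$

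By (2), $|J_U|\le4/\rho$. Applying (2) at each $x_j$ with radius $2\ell$ gives

$$\sum_{j\in J_U}\sigma(x_j)^2\le2+\rho|J_U|\le6.$$

Each index belongs to at most $C$ of the sets $J_U$. Apply Lemma B.2 to the union of any $n$ of these sets. It shows that the corresponding $E_U$ sum to at most $CLn^{1-2/d}$. Hence the $n$th largest $E_U$ is at most $CLn^{-2/d}$.

Define $\Gamma_U=C_1(\rho^{3/2}+\sqrt{\rho E_U})$, with $C_1\ge1$ a large constant. There are at most $C\rho^{-d}$ cubes and $m<d$, so

$$\max_U\Gamma_U\lesssim\sqrt\rho,\qquad \sum_U\Gamma_U^m\lesssim\rho^{3m/2-d}.\tag{6}$$

**Step 2: the remaining influence is polynomial.** Fix an active $U$ and a state $s$ in its projection. View $u$ as a function of the action on this slice of $U$. Fix a point $a_0$ of the slice and write $\Gamma=\Gamma_U$. The normal equations give

$$u=g-\sum_ju(x_j)k_{x_j}.$$

Form a polynomial $p$, with coefficients in $L^2$, by three replacements.

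- Replace $g$ by its first-order Taylor polynomial at $a_0$. By (S1) and duality, the remainder is $C\sqrt\rho$-Lipschitz in $L^2$.
- For $j\in J_U$, replace $k_{x_j}$ by its value at $a_0$. The total remainder has Lipschitz constant at most $C\sum_{j\in J_U}v(x_j)\le C\sqrt{E_U/\rho}$.
- For $j\notin J_U$, we have $\operatorname{dist}(x_j,U)\ge\ell/2$. Replace $k_{x_j}$ by its approximant of degree $\lceil CL\rceil$ from Lemma B.1. Since $v\le C$, the total error is at most $T^{-1}\le\tau$.

The first two remainders vanish at $a_0$. We obtain

$$u=p+e+e',\qquad \|e\|_2\le\Gamma,\qquad \operatorname{Lip}(e)\le\Gamma/\rho,\qquad \|e'\|_2\le\tau\le\Gamma.$$

**Step 3: counting distinguishable actions.** The polynomial may be steep, so we normalize it. Put

$$M=(\|p\|_2^2+\Gamma^2)^{1/2},\qquad \widetilde u=(\Gamma/M)u,\qquad \widetilde D=(\Gamma/M)D.$$

The factor $\Gamma/M$ is deterministic and at most one. Since $M\le v+3\Gamma$, wherever $\sigma^2\ge\rho$ we have

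$$\|\widetilde u\|_2\ge\tfrac14\min\{v,\Gamma\}\ge c\rho^{3/2}.\tag{7}$$

The coefficients of $p$ span a space of dimension $n_0\le(CL)^m$. In orthonormal coordinates, $z=(p,\Gamma)/M$ is a unit vector in $\mathbb R^{n_0+1}$. Let $\zeta=\tau/(\Gamma\sqrt{n_0+1})$. Classify actions by:

- the signs of all $z_i$;
- the signs of $z_i^2-l^2\zeta^2$, for integers $0\le l\le1/\zeta$;
- their position in a coordinate grid of mesh $\rho\tau/\Gamma$.

After clearing denominators, these are the signs of $\lesssim\Gamma/\tau$ polynomials of degree $O(L)$. By Theorem A.3, there are $\lesssim(\Gamma/\tau)^m$ classes.

Within a class, $z$ varies by at most $\tau/\Gamma$ and $e$ by at most $C\tau$. Therefore $\widetilde u=\Gamma(p/M)+(\Gamma/M)(e+e')$ varies by at most $C\tau$ in $L^2$.

**Step 4: the union bound.** Apply Theorem A.4 to the processes $\theta D_i(x)-\theta'D_i(x')$, indexed by $(\theta,\theta',x,x')\in[0,1]^{2d+2}$. Outside one event of probability $CT^{-2}$, the vector $\widetilde D$ varies by at most $C\tau\sqrt L$ within every class of every slice.

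In each class that meets $\{\sigma^2\ge\rho\}$, choose a representative from that set. If any action in the class has $|D|\le\tau$, the representative has $|\widetilde D|\le C\tau\sqrt L$. By (7), this has probability $\lesssim(\tau/\rho^{3/2})^q$. Summing over the active cubes whose state projection contains $s$ gives

$$\mathfrak p(s)\lesssim T^{-2}+\Big(\frac{\tau}{\rho^{3/2}}\Big)^q\sum_U\Big(\frac{\Gamma_U}{\tau}\Big)^m.$$

Each state projection has volume at most $\rho^{d-m}$, and each slice meets at most $C\rho^{-m}$ cubes. Both claims now follow from (6). $\square$

### B.3 Proof of Theorem 4.2

Work on the event of Lemma B.4. Its complement contributes at most $CT^{-2}$ to each expectation. Put $\Delta_t=\widetilde Q_t-F_t$. True values lie in $[0,H]$, so clipping cannot increase a one-sided error. Backward induction gives

$$(\widehat V_1-V_1^{\widehat\pi})_+\le\sum_t\mathbb E_{\widehat\pi}(\Delta_t)_+,\qquad (V_1^\pi-\widehat V_1)_+\le\sum_t\mathbb E_\pi(\Delta_t)_-.\tag{8}$$

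Here the expectations are over a fresh trajectory. The second inequality uses the admissibility of $\pi$.

**Underestimation.** We have $\Delta_-\le b\sigma+\kappa\delta$. Coverage, Cauchy–Schwarz, Lemma B.3 and $\kappa\le1/h$ give

$$\mathbb E\,\mathbb E_\pi(b\sigma+\kappa\delta)\lesssim\sqrt{C_\pi}\,(h^{1/2}+\kappa h^{3/2})\lesssim\sqrt{C_\pi h}.\tag{9}$$

Also $h\le1/\kappa\le\rho_*$. It remains to bound $\mathrm{Over}$, and we may assume $\rho_*<1$.

**Overestimation.** Let $\rho$ range over $1,1/2,1/4,\dots$. Where $\rho\le\sigma^2<2\rho$, we have $\Delta_+\le2b\sqrt\rho$. Moreover, $\Delta>0$ forces

$$|D|\le\tau_\rho:=C_2b\sqrt\rho/\kappa,$$

for a constant $C_2\ge1$. The levels $\rho<C_2b\rho_*$ contribute $\lesssim\sqrt{\rho_*}$ in total. At the other levels, $T^{-1}\le\tau_\rho\le\rho^{3/2}$.

Let $\vartheta_\rho$ be the probability, including training randomness, that the actor is in $\{\sigma^2\ge\rho,\ |D|\le\tau_\rho\}$ at step $t$. We bound it in two ways.

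- Conditionally on training, the state density is at most $B$. Theorem 4.1 gives $\vartheta_\rho\lesssim\kappa^m(\kappa\rho)^{-q}+T^{-2}$.
- If $K<\infty$, the state-action density is at most $BK$. Fubini's theorem and $v\ge c\sigma^3$ give $\vartheta_\rho\lesssim K(\kappa\rho)^{-q}$.

Hence $\vartheta_\rho\lesssim(\rho_*/\rho)^q+T^{-2}$. Since $q\ge1$, summing $2b\sqrt\rho\,\vartheta_\rho$ over these levels gives $\lesssim\sqrt{\rho_*}$. Combine this with (8) and (9). $\square$

### B.4 Proof of Theorem 4.3

**The problem.** Let $1/\rho$ be the least even integer that is at least $L^2/\rho_*$. Then $\rho\le L^{-2}$ and $\rho\gtrsim T^{-\alpha}$, so $\rho/h$ grows polynomially in $T$. Let $\epsilon=c_1\sqrt\rho$, with $c_1$ chosen below.

The state is uniform. Write $a_1$ for the first action coordinate. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to one on $[0,1/4]$ and zero on $[1/3,1]$. The mean reward is $r=1/2+\epsilon\chi(a_1)$, and the noise is $\pm1/4$ with equal probabilities.

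The behavior policy plays each action of $\rho\mathbb Z^m\cap\mathcal A\cap\{a_1\ge1/2\}$ with probability $\rho^{-d_S-1}/T$. These probabilities sum to $o(1)$. Otherwise it plays uniformly on $\{a_1\le1/3\}$. Let $\pi$ be uniform on $\{a_1\le1/4\}$. This policy is optimal, admissible and covered with constant $2$.

Partition $\mathcal S$ into cubes of side $\rho$. By Chernoff's bound and (2), the following hold with probability $1-o(1)$:

- every pair of a state cube and a lattice action receives between $1/(2\rho)$ and $2/\rho$ samples;
- $\sigma^2\le Ch$ on $\{a_1\le1/3\}$, and $\sigma^2\le C\rho$ on $\{a_1\ge1/2\}$.

Fix such inputs.

**Small disagreement between the lattice actions.** Given $f\in\mathcal H$, choose from each pair the input minimizing $|f|$. These inputs form a $C\rho$-net of $\{a_1\ge1/2\}$. Theorem A.2 gives $\int_{a_1\ge1/2}f^2\le C\rho^{d+1}\|f\|_*^2$. Lemma B.2 with $n=\rho^{-d}$ then gives $\int_{a_1\ge1/2}v^2\le CL\rho^3$. By Markov's inequality, the set

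$$\mathcal O=\{x:\ a_1\ge3/4,\ \operatorname{dist}(a_1,\rho\mathbb Z)\ge\rho/4,\ v(x)^2\le C'L\rho^3\}$$

has volume at least $1/16$, for a large constant $C'$.

**The mean overestimates there.** For $x\in\mathcal O$, take a bump $0\le\psi\le1$ of radius $C_3\rho$ with $\psi(x)=1$. For large $C_3$, (S2) gives $|(R\psi)(x)|\le\sigma(x)\|\psi\|\le1/2$. Thus $\sum_jw_j(x)\psi(x_j)\ge1/2$. At most $C/\rho$ inputs lie in the support, so $|w(x)|\ge c\sqrt\rho$.

In (5), we have $|(Rr)(x)|\le\|r\|_{\mathcal G}\,v(x)=o(\sqrt\rho)$. By symmetry and the Paley–Zygmund inequality, the noise term exceeds $|w(x)|/8$ with probability at least $c$. Independently, $(R\bar g)(x)\ge0$ with probability $1/2$. So for small $c_1$,

$$\mathbb P\big(\mu(x)\ge1/2+4\epsilon\big)\ge c.$$

Use Fubini's theorem and Lemma B.4. With probability at least $c$ over the data, $\bar g$ and a fresh state $s$, the event of that lemma holds and

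$$\mathcal O_s=\{a:(s,a)\in\mathcal O,\ \mu(s,a)\ge1/2+4\epsilon\}$$

has volume at least $c$. On this event, $\mu\le1/2+2\epsilon$ on $\{a_1\le1/3\}$. Condition on such data, $\bar g$ and $s$. Given the inputs, this leaves the law of $D$ unchanged.

**Some overestimate escapes the penalty.** Choose $\tau=c\epsilon/\kappa$ so that $|D|\le\tau$ implies $\kappa\delta\le\epsilon$. Let $Z$ be the volume of $\{a\in\mathcal O_s:|D(s,a)|\le\tau\}$, and put $\vartheta=\min\{1,(\kappa\rho)^{-q}\}$. The bound on $v$ gives

$$\mathbb EZ\ge cL^{-q/2}\vartheta.$$

Since $\rho\le\rho_*$, we also have $\vartheta\ge\max\{K^{-1},\kappa^{-m}\}$.

Let $x=(s,a)$ and $x'=(s,a')$ be distinct points of $\mathcal O$. A bump $\psi$ of radius $\rho/8$ with $\psi(x')=1$ vanishes on all inputs, so $R\psi=\psi$. By (3) and (S2), $v(x')\ge c\rho^{3/2}$.

If $|a-a'|>\rho$, this bump vanishes at $x$. Otherwise, multiply it by $y\mapsto\langle y-x,x'-x\rangle/(\rho|x'-x|)$. The product vanishes at $x$, equals $|a-a'|/\rho$ at $x'$, and has $\mathcal G$-norm at most $C\rho^{-3/2}$. In both cases (3) yields

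$$\operatorname{Var}\big(u(x')\mid u(x)\big)\ge c\rho\min\{\rho,|a-a'|\}^2.$$

Gaussian density bounds now give

$$\mathbb EZ^2\le C\vartheta\Big(\vartheta+\int_{y\in\mathbb R^m,\,|y|\le\rho}\min\{1,(\kappa|y|)^{-q}\}\,dy\Big).$$

Splitting into dyadic shells bounds the integral by $CL(\kappa^{-m}+\rho^m\vartheta)\le CL\vartheta$. By the Paley–Zygmund inequality, $Z\gtrsim\vartheta$ with probability $\gtrsim1$.

**Conclusion.** Let $\beta=\min\{1,KZ\}$, with $\beta=0$ if $Z=0$ or if the conditioning event fails. Then $\mathbb E\beta\gtrsim1$.

On the set measured by $Z$, the aggregate is at least $1/2+3\epsilon$. A maximizing actor fills superlevel sets first, so it puts mass at least $\beta$ on actions with such an aggregate. These actions have $a_1>1/3$, and each loses $\epsilon$. Hence $\mathrm{Gap}(\pi)\ge\epsilon\,\mathbb E\beta\gtrsim\sqrt{\rho_*}$.

Finally, consider the law that spreads mass $\beta$ uniformly on that set and otherwise follows $\pi$. It is admissible, so

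$$(\widehat V_1-V_1^\pi)_+(s)\ge2\epsilon\beta-\int(b\sigma+\kappa\delta)\,d\pi(\cdot|s).$$

By (9), the last term has expectation $\lesssim\sqrt h$, which is negligible. Since $V_1^{\widehat\pi}\le V_1^\pi$, we get $\mathrm{Over}\gtrsim\sqrt{\rho_*}$. The proof used only that the aggregate lies between $\mu-\kappa\delta$ and $\mu$. $\square$

### B.5 Proof of Theorem 4.4

**Part (a).** Here $q\ge m+1$. Put $\rho=\kappa^{-1/(2q+d+1)}$ and $\tau=C_2b/\kappa$. We may assume $T$ is large, so that $T^{-1}\le\tau\le\rho^{3/2}$. At step $t$, let

$$\mathcal B=\{s:\text{ some }a\text{ has }\sigma(s,a)^2\ge\rho\text{ and }|D(s,a)|\le\tau\}.$$

By Theorem 4.1, $\mathbb P(s\in\mathcal B)\lesssim\rho^{-2q}/\kappa$ for every fixed $s$. On the event of Lemma B.4, $\Delta_+\le b\sqrt\rho+b\mathbf 1_{\mathcal B}$.

We must check that earlier actions cannot steer into $\mathcal B$. For $t>1$, apply the closure condition to $V=\mathbf 1_{\mathcal B}$ and $V=0$. It gives $\|P_{t-1}(\mathcal B|\cdot)\|\le2B$, so this function is Hölder of order $1/2$. For a fixed $\rho$-net $Y$ of $\mathcal X$ with at most $C\rho^{-d}$ points,

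$$\mathbb E\sup_xP_{t-1}(\mathcal B|x)\le C\sqrt\rho+\sum_{y\in Y}\mathbb E\,P_{t-1}(\mathcal B|y)\lesssim\sqrt\rho+\frac{\rho^{-2q-d}}{\kappa}\lesssim\sqrt\rho.$$

For $t=1$, integrate directly against the initial law. Equations (8) and (9) did not use part 2 of Assumption 2.1, and they now prove (a).

**Part (b).** Here $q\le m$. Fix smooth functions on $[0,1]$ as follows:

- $0\le f_1\le1/4$, with $f_1=1/4$ on $[0,1/4]$ and $f_1=0$ on $[1/2,1]$;
- $0\le f_2\le1$, with $f_2=0$ on $[0,1/2]$ and $f_2=1$ on $[3/4,1]$.

Write $s_1$ for the first state coordinate. For a small constant $\varsigma$, put

$$S_0=\{s_1\le1/2\},\qquad S_1=\{1/2+\varsigma\le s_1\le1/2+2\varsigma\}.$$

Let $0\le\chi\le1$ be a smooth function of the state that is zero on $S_0$ and one on $S_1$. The reward is

$$r=f_1(a_1)+(1-\chi(s))f_2(a_1).$$

The initial law is the equal mixture of the uniform laws on $S_0$ and $S_1$. The behavior policy is uniform on $\mathcal A$ in $S_0$, and uniform on $\{a_1\le1/4\}$ in $S_1$. It covers an optimal policy with constant $4$. On the data, $r$ agrees with $r^\circ=f_1+f_2$, whose norm does not depend on $\varsigma$.

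For large $T$, with probability at least $1/2$, every point of $S_1\times\mathcal A$ has at least $c\varsigma^dT$ inputs within distance $C\varsigma$. Fix such inputs. If $\lambda\le\varsigma^{d+1}T$, then (2) gives $\sigma\le C\sqrt\varsigma$ on $S_1\times\mathcal A$, with $C$ independent of $\varsigma$.

Put $\epsilon=1/(200\sqrt q)$. By (1), (4) and Theorem A.4, we can fix $\varsigma$ so small that the following hold on $S_1\times\mathcal A$:

- $|Rr^\circ|\le\epsilon$;
- $\sup|R\bar g|\le\epsilon$ with probability at least $1/2$;
- $\max_i\sup|D_i|\le\epsilon$ with probability at least $1/2$.

For $i\le q$, let $\phi_i(s,a)=\chi(s)f_2(a_1)(8a_i-7)$. These functions are smooth, bounded by $7$, and zero on the data, so $R\phi_i=\phi_i$. Apply Theorem A.5 to the $q$ initial contrast processes, with shifts $2\epsilon\phi_i$. Using their independence from $\bar g$, we obtain with probability at least $c$ that

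$$|R\bar g|\le\epsilon\quad\text{and}\quad|D_i-2\epsilon\phi_i|\le\epsilon\quad\text{on }S_1\times\mathcal A,\text{ for all }i.$$

On this event, every critic is within $2\epsilon+15\sqrt q\,\epsilon<1/8$ of $r^\circ$ on $S_1\times\mathcal A$.

Fix $s\in S_1$, and set the last $m-q$ action coordinates to $1$. On the box $[3/4,1]^q$, we have $D_i\le-\epsilon$ where $a_i=3/4$, and $D_i\ge\epsilon$ where $a_i=1$. By Theorem A.6, there is an action in this box at which all critics agree. Every consensus rule gives that action a value of at least $7/8$, whereas the optimal value at $s$ is $1/4$.

At actions with $a_1\le1/2$, every critic is at most $3/8$, and hence so is every consensus rule. A greedy action therefore has $a_1>1/2$, where the reward is zero. $\square$
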